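# Learning to Filter without Paying for the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A Predictive State Inference Machine learns a filter by solving one regression problem per time step. From $M$ trajectories of length $T$, its agnostic guarantee (Sun et al., 2016) is of order $\sqrt{T/M}$, because each step uses up its own share of the data. We give a filter for which this becomes $\sqrt{k/M}$, where $k$ is the number of future observations that the state predicts. The bound does not depend on $T$. It needs only the ordinary Rademacher complexity of the hypothesis class and four calls per step to an empirical risk minimizer. The filter is randomized, and it retrains on past observations while it runs. We prove that some change of this kind is necessary: any learner that commits to one sequence of hypotheses has excess error $\Omega(\min\{1,\sqrt{T/M}\})$ in the worst case.

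## 1. Introduction

A filter summarizes the past of a time series in order to predict its future. The Predictive State Inference Machine (PSIM) of Sun, Venkatraman, Boots and Bagnell (2016) learns one without fitting a latent state model. Its state predicts features of the next $k$ observations, so the state update can be learned by regression.

The finite-sample guarantee for PSIM, Theorem 4.3 of that paper, says that the learned updates are nearly the best in their class on the states that the filter visits. It holds for any process and any class of small Rademacher complexity. However, it needs about $T/\epsilon^2$ trajectories to reach excess error $\epsilon$, and it is vacuous when $T>M$. That regime is common: the robot data set of Sun et al. has $M=96$, $T=350$ and $k=5$.

The factor $T$ comes from dependence. Once a trajectory has been used to fit an update, its later states are no longer distributed like those of a fresh trajectory. Sun et al. therefore use each trajectory only once. The known ways to reuse data restrict the hypothesis class, and most still pay a power of $T$.

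We do not try to remove this dependence. Instead, we let the trajectory being filtered, which we call the *live* trajectory, influence training exactly as the training trajectories do. All trajectories then stay exchangeable, however often they are reused. The difficulty is that the regression targets of the live trajectory lie in its future. We give a schedule of four teams under which a target cannot influence the trajectory it came from until it has been observed.

This paper contributes: (1) a filter, PSIM with Cross Training, whose guarantee replaces the horizon $T$ by $8k$ with no further assumption on the process or the class; (2) a bound, uniform in time, on the distance to the exact predictive state when the true filter is realizable and contractive; (3) a lower bound showing that the rate $\sqrt{T/M}$ cannot be improved by any learner that outputs a single sequence of hypotheses.

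## 2. Related Work

Forward Training is due to Ross and Bagnell (2010), and the closest result to ours is its analysis by Sun et al. (2016). Two other lines of work improve that analysis for restricted classes $\mathcal F$.

Adaptive data analysis (Dwork et al., 2015) applies to finite classes. The minimization queries of Bassily et al. (2016) reduce the factor $T$ to $\sqrt T$. The nearly optimal mechanism of Gribelyuk et al. (2026) can be used to estimate the $T|\mathcal F|$ risks that Forward Training compares.

Alternatively, one can run a no-regret learner at each time step, as in DAgger (Ross et al., 2011), and deploy a random iterate. This is horizon-free when $\mathcal F$ is online learnable, which is governed by sequential complexity (Rakhlin et al., 2015). That condition fails even for thresholds (Littlestone, 1988). When it holds, an empirical risk minimizer need not yield an efficient online learner (Hazan and Koren, 2016).

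The table shows what these methods give for our problem when the relevant complexity of $n$ examples is $O(n^{-1/2})$. Other logarithmic factors are omitted.

| Method | Requirement on $\mathcal F$ | Filter | Trajectories |
|---|---|---|---|
| Sun et al. (2016) | Rademacher complexity | fixed sequence | $T/\epsilon^2$ |
| via Bassily et al. (2016) | finite | fixed sequence | $\sqrt T\log\lvert\mathcal F\rvert/\epsilon^2$ |
| via Gribelyuk et al. (2026) | finite | fixed sequence | $\sqrt{T\lvert\mathcal F\rvert}/\epsilon+1/\epsilon^2$ |
| via no-regret learning | sequential complexity, online learner | randomized | $1/\epsilon^2$ |
| **This paper** | Rademacher complexity | randomized, retrains | $k/\epsilon^2$ |

The horizon-free bounds of Foster et al. (2024) for behavior cloning depend on the log-cardinality of the whole policy class. For a separate hypothesis at each step, this is $T\log|\mathcal F|$.

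Several of our ingredients are known. Treating the test point like a training point underlies leave-one-out bounds (Haussler et al., 1994) and conformal prediction (Vovk et al., 2005). Training on one part of the data and predicting on another is stacking or cross-fitting (Cohen and Carvalho, 2005; Chernozhukov et al., 2018). Our passage to high probability averages hold-out estimates, as in Blum et al. (1999) and Cornec (2010); Aden-Ali et al. (2023) and Dughmi et al. (2024) give related conversions. To our knowledge, the schedule that keeps a recursive computation both symmetric and causal is new.

Our lower bound uses fingerprinting (Tardos, 2003; Hardt and Ullman, 2014; Steinke and Ullman, 2015), with a Beta prior as in Steinke and Ullman (2017). Attias et al. (2024) showed that an accurate high-dimensional learner exposes about $1/\epsilon^2$ of its samples. The added difficulty here is that the learner can inspect the effect of every possible choice before making one. Elder (2016) and Nissim et al. (2023) study related restrictions on the adversary.

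## 3. Preliminaries

### 3.1 Filtering with Predictive States

A trajectory $\tau=(x_1,\dots,x_{T+k})$ is drawn from an unknown distribution $\mathcal D$. Write $h_t=(x_1,\dots,x_t)$ and $f_t=(x_t,\dots,x_{t+k-1})$. For a feature map $\phi$, the predictive state is $m_t=\mathbb E[\phi(f_t)\mid h_{t-1}]$ and the loss is $d(m,f)=\|m-\phi(f)\|_2^2$.

The training set $S=(\tau_1,\dots,\tau_M)$ consists of independent draws from $\mathcal D$. A *filter* starts from a fixed vector $\hat m_1$ and computes
$$\hat m_{t+1}=F_t(\hat m_t,x_t),\qquad F_t\in\mathcal F .$$
The choice of $F_t$ may depend on $S$, on random coins, and on the past $h_{t-1}$. A filter is a *fixed sequence* if $F_1,\dots,F_T$ are chosen at training time and are the same on every run. If $\hat m_1$ is to be estimated, this is done on separate trajectories.

An *example at step $t$* is a triple $e=(m,x_t,f_{t+1})$, where $m$ is reachable along the same trajectory by some $t-1$ hypotheses. Let $\mathcal Z_t$ be the set of such examples, and put $\ell_F(e)=d(F(m,x_t),f_{t+1})$. Like Sun et al., we assume $\ell_F\in[0,1]$. We also make the usual measurability assumptions, and assume that empirical risk minimizers exist, with ties broken by a fixed rule that ignores the order of the examples. Neither their agnostic bound nor ours uses observability.

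### 3.2 The Guarantee of Forward Training

The excess error at step $t$ is
$$\mathrm{Reg}_t=\mathbb E\big[d(\hat m_{t+1},f_{t+1})\big]-\inf_{F\in\mathcal F}\mathbb E\big[d(F(\hat m_t,x_t),f_{t+1})\big].$$
Here $S$ is fixed, and the expectations are over one run of the filter: a fresh trajectory and any coins tossed while filtering it.

For independent uniform signs $\sigma_i$, define
$$\mathcal R_t(n)=\sup_{e_1,\dots,e_n\in\mathcal Z_t}\mathbb E_\sigma\sup_{F\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\ell_F(e_i),\qquad \bar{\mathcal R}(n)=\frac1T\sum_{t=1}^T\mathcal R_t(n).$$
An average of $n$ terms is the mean of its averages over subsets of any given size, so $\mathcal R_t$ is nonincreasing.

Forward Training splits $S$ into $T$ folds. It fits $F_t$ on fold $t$ after rolling out $F_1,\dots,F_{t-1}$. The proof of Theorem 4.3 of Sun et al. shows that, with probability at least $1-\delta$,
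$$\frac1T\sum_{t=1}^T\mathrm{Reg}_t\le 4\bar{\mathcal R}(M/T)+2\sqrt{\frac{T\ln(T/\delta)}{2M}}. \tag{1}$$
They measure complexity under their algorithm's own state distribution, and pass from the loss class to $\mathcal F$ by contraction. We use the worst case so that different algorithms can be compared. Our proofs, too, only bound Rademacher averages of examples that the algorithm generates.

## 4. Predictive State Inference Machines with Cross Training

### 4.1 Filtering Many Trajectories Together

We first describe a procedure that filters $N=4ks$ trajectories and treats them all alike. Time is divided into blocks of $k$ steps, and block $r$ begins at $t_r=(r-1)k+1$. The trajectories form two pools, and each pool has two teams. Within a block, each team runs Forward Training and hands its hypotheses to the other team in its pool. The teams are then regrouped.

> **Algorithm 1: Cross Training**
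>
> **Input:** $N=4ks$ trajectories.
>
> Set $\hat m_1^i=\hat m_1$ for all $i$. Split $[N]$ uniformly at random into pools $P_1,P_2$ of equal size.
>
> For each block $r=1,2,\dots$, stopping after step $T$:
>
> 1. **Split.** Split each pool $P_p$ uniformly at random into $2k$ folds $G_t^{p,c}$ of size $s$, indexed by $c\in\{1,2\}$ and $t_r\le t<t_{r+1}$. Team $Q^{p,c}$ is $\bigcup_t G_t^{p,c}$.
> 2. **Train.** For each $(p,c)$, take the steps $t$ of the block in order. For $j\in G_t^{p,c}$, roll out $F^{p,c}_{t_r},\dots,F^{p,c}_{t-1}$ along trajectory $j$ from $\hat m^j_{t_r}$, obtaining a temporary state $u^j$. Let $F_t^{p,c}$ minimize $\sum_{j\in G_t^{p,c}}\ell_F(u^j,x_t^j,f_{t+1}^j)$ over $\mathcal F$.
> 3. **Advance.** For each $(p,c)$, each $i\in Q^{p,3-c}$ and each step $t$ of the block, set $\hat m^i_{t+1}=F_t^{p,c}(\hat m_t^i,x_t^i)$.
> 4. **Regroup.** Set $P_1=Q^{1,1}\cup Q^{2,1}$ and $P_2=Q^{1,2}\cup Q^{2,2}$.

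At the end of a block, the states of a team carry information about the next $k$ observations of its partner team. Regrouping keeps these two teams apart for the next $k$ steps, after which those observations are in the past.

**Theorem 4.1.** *For every outcome of the random splits, the hypotheses that Algorithm 1 applies to trajectory $i$ in block $r$ can be computed without reading $x_t^i$ for any $t\ge t_r$.*

All proofs are in the appendix. The next theorem treats the trajectories as a finite population. Its only randomness comes from the splits, so it is unaffected by how the states depend on the data. Write $e_t^i=(\hat m_t^i,x_t^i,f_{t+1}^i)$.

**Theorem 4.2.** *For any $N=4ks$ trajectories and any step $t$, Algorithm 1 satisfies*
$$\mathbb E\,\sup_{F\in\mathcal F}\frac1N\sum_{i=1}^N\Big[d(\hat m^i_{t+1},f^i_{t+1})-\ell_F(e_t^i)\Big]\le4\mathcal R_t(s).$$

### 4.2 Learning Non-stationary Filters for Any Horizon

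To filter a new trajectory, we add it to a random half of the training set.

> **Algorithm 2: PSIM with Cross Training**
>
> **Input:** $M\ge8k$ training trajectories, and a live trajectory revealed one observation at a time.
>
> 1. Set $s=\lfloor M/(8k)\rfloor$ and $N=4ks$. Draw a uniformly random set $B\subset[M]$ of size $N-1$.
> 2. Run Algorithm 1 on $(\tau_i)_{i\in B}$ together with the live trajectory. Postpone each computation until the live observations that it needs have arrived.
> 3. Output the states of the live trajectory.

By Theorem 4.1, each hypothesis for the live trajectory is available before the observation to which it is applied. Thus Algorithm 2 is a filter in the sense of Section 3.1. One run solves at most $4T$ regression problems, each on $s$ examples. Our main result is the following.

**Theorem 4.3.** *Let $M\ge 8k$ and $s=\lfloor M/(8k)\rfloor$. Fix any distribution $\mathcal D$ and any weights $\alpha_t\ge0$ that sum to one. With probability at least $1-\delta$ over $S$, Algorithm 2 satisfies*
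$$\sum_{t=1}^T\alpha_t\mathrm{Reg}_t\le6\sum_{t=1}^T\alpha_t\mathcal R_t(s)+2\sqrt{\frac{\ln(1/\delta)}M}.$$
*In particular, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\mathrm{Reg}_t\le6\bar{\mathcal R}\Big(\Big\lfloor\frac M{8k}\Big\rfloor\Big)+2\sqrt{\frac{\ln(1/\delta)}M}. \tag{2}$$

The horizon has disappeared from both terms of (1). If $\mathcal R_t(n)\le\sqrt{C/n}$ with $C\ge1$, the number of trajectories that suffices for excess error $\epsilon\le 1$ falls from
$$O\Big(\frac{T\,(C+\ln(T/\delta))}{\epsilon^2}\Big)\qquad\text{to}\qquad O\Big(\frac{kC+\ln(1/\delta)}{\epsilon^2}\Big).$$
Putting all the weight on one step gives the same bound for that step, however late it is. Replacing $\delta$ by $\delta/T$ covers all steps at once. So the guarantee is not obtained by sacrificing a few steps, for instance by resetting the state.

As an example, consider switching filters. A hypothesis picks two updates from a library of $K$, and a halfspace in $(m,x)\in\mathbb R^q$ decides which one to apply. The lemmas of Sauer and Massart (see Mohri et al., 2012) give
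$$\mathcal R_t(n)\le\sqrt{2\ln\big(K^2(n+1)^{q+1}\big)/n}.$$
This class is infinite and in general not online learnable, so only the first and last rows of the table apply. Theorem 4.3 reduces the requirement from $\tilde O(T(q+\ln K)/\epsilon^2)$ trajectories to $\tilde O(k(q+\ln K)/\epsilon^2)$.

Sun et al. also prove consistency with infinite data in the realizable case. For contractive filters, the weights in Theorem 4.3 give a finite-sample version that is uniform in time.

**Corollary 4.4.** *Suppose that $\phi$ is bounded and $m_{t+1}=F_t^*(m_t,x_t)$, where each $F_t^*\in\mathcal F$ is $\rho$-Lipschitz in its first argument and $0<\rho<1$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathbb E\|\hat m_{T+1}-m_{T+1}\|^2\le\rho^{2T}\|\hat m_1-m_1\|^2+\frac{6\max_t\mathcal R_t(s)+2\sqrt{\ln(1/\delta)/M}}{1-\rho^2}.$$

### 4.3 Learning a Fixed Sequence of Hypotheses

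One would like to obtain (2) for a fixed sequence, through a sharper analysis of data reuse or a better training rule. This is impossible, even with unlimited computation.

**Theorem 4.5.** *For all $M,T\ge1$ there is a problem with $k=1$ and a finite class $\mathcal F$, satisfying $\mathcal R_t(n)\le1/(4\sqrt n)$ for all $t$ and $n$, with the following property. For every learner, possibly randomized, that outputs a fixed sequence, there is a distribution $\mathcal D$ under which, with probability at least $9/10$,*
$$\frac1T\sum_{t=1}^T\mathrm{Reg}_t\ge\frac1{864}\min\Big\{1,\sqrt{\frac TM}\Big\}.$$

Thus (1) is optimal for fixed sequences, up to its logarithm. On the same problem, Algorithm 2 has excess error $O(M^{-1/2})$. The instance is artificial and has very high-dimensional observations. Its role is to show what a bound on Rademacher complexity alone can imply. Appendix E also shows that the order $M^{-1/2}$ in (2) cannot be improved by any filter, at any horizon.

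## 5. Conclusion

Cross Training obtains the agnostic guarantee of PSIM from a number of trajectories that is independent of the horizon, using the same complexity measure and the same regression oracle. In exchange, the filter is randomized, keeps training data, and solves regression problems while it runs. As in the original theorem, the benchmark is the best update on the filter's own states, not the best filter overall.

Two questions remain open. We do not know whether the factor $k$ is necessary. We also do not know whether, for general classes, (2) can be matched by drawing a new sequence at random on each run without retraining. Theorem 4.5 does not cover such mixtures.

## Appendix

### A. Proof of Theorem 4.1

The splits do not depend on the data, so fix all of them. Fix $i$. Call a quantity *known at $t$* if it is computed without reading $x^i_u$ for any $u\ge t$.

**(a)** *For every $j$, the state $\hat m^j_{t_r}$ is known at $t_{r+1}$.*

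This state is computed in blocks $1,\dots,r-1$. Their last step is $(r-1)k$, and its target ends at observation $rk<t_{r+1}$.

**(b)** *If $j$ is in the same pool as $i$ during block $r$, then $\hat m^j_{t_r}$ is known at $t_r$.*

This is clear for $r=1$. For $r\ge2$, the regrouping rule implies that during block $r-1$ we had $i\in Q^{p,c}$ and $j\in Q^{p',c}$, with the same $c$. The hypotheses applied to $j$ in that block were trained by $Q^{p',3-c}$, which does not contain $i$. That team used only its members' trajectories and their states at $t_{r-1}$. By (a), those states are known at $t_r$, and hence so are its hypotheses. The state $\hat m^j_{t_r}$ is computed from these hypotheses, from $\hat m^j_{t_{r-1}}$, and from the observations $x^j_u$ with $u<t_r$. All of these are known at $t_r$.

Finally, the hypotheses applied to $i$ in block $r$ are trained by the other team in its pool. They are computed from trajectories other than $i$ and from states covered by (b). They are therefore known at $t_r$. ∎

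### B. Proof of Theorem 4.2

Let $t$ lie in block $r$. The $4k$ folds of this block partition $[N]$ into sets of size $s$. It therefore suffices to prove the bound with the average over $[N]$ replaced by the average over one fold, say $V=G_u^{p,3-c}$. At step $t$, the members of $V$ are advanced by $\hat F=F_t^{p,c}$, which is fitted on $G=G_t^{p,c}$.

Condition on the initial split, on the splits of all earlier blocks, and on the folds $G_{t'}^{p,c}$ with $t_r\le t'<t$. This fixes the pool $P_p$, all states at $t_r$, and the hypotheses $F^{p,c}_{t_r},\dots,F^{p,c}_{t-1}$. Let $U$ be the pool with those folds removed. Conditionally, $(G,V)$ is a uniformly random ordered pair of disjoint $s$-subsets of $U$.

For $j\in U$, let $\tilde e^j\in\mathcal Z_t$ be the example obtained by rolling out the fixed hypotheses along trajectory $j$ from $\hat m_{t_r}^j$. These examples are fixed by the conditioning. If $j\in G$, then $\tilde e^j$ is the example used for training. If $j\in V$, then $\tilde e^j=e_t^j$.

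Write $L_W(F)=\frac1s\sum_{j\in W}\ell_F(\tilde e^j)$. Since $\hat F$ minimizes $L_G$,
$$\sup_F\big[L_V(\hat F)-L_V(F)\big]\le\sup_F\big[L_V(F)-L_G(F)\big]+\sup_F\big[L_G(F)-L_V(F)\big].$$
The two terms on the right have the same expectation.

We may generate $(G,V)$ by drawing $2s$ distinct elements $j_1,j_1',\dots,j_s,j_s'$ uniformly from $U$, and letting a uniform sign $\sigma_l$ decide which member of pair $l$ goes to $V$. Then
$$\mathbb E\sup_F\big[L_V(F)-L_G(F)\big]=\mathbb E\sup_F\frac1s\sum_{l=1}^s\sigma_l\big(\ell_F(\tilde e^{j_l})-\ell_F(\tilde e^{j'_l})\big)\le2\mathcal R_t(s).$$
Adding the two terms and removing the conditioning proves the theorem. ∎

### C. Proof of Theorem 4.3

We use two standard facts.

- *Symmetrization* (Mohri et al., 2012). For i.i.d. $X,X_1,\dots,X_n$ and a class of bounded functions $\psi$,
$$\mathbb E\sup_\psi\Big[\mathbb E\psi(X)-\frac1n\sum_i\psi(X_i)\Big]\le2\,\mathbb E\sup_\psi\frac1n\sum_i\sigma_i\psi(X_i).$$
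- *Bounded differences* (McDiarmid, 1989). If $Z$ is a function of $n$ independent variables, each of which can change it by at most $\beta$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2n\beta^2/8}$.

Let $\xi$ denote the random splits. When Algorithm 1 is run on $(\tau_i)_{i\in B}$ and one more trajectory $\tau$, let $e_t(B,\tau,\xi)$ be the example of $\tau$ at step $t$, and let $d_t(B,\tau,\xi)$ be the loss it incurs there. Put
$$\psi_{t,F}(B,\tau)=\mathbb E_\xi\big[d_t(B,\tau,\xi)-\ell_F(e_t(B,\tau,\xi))\big]\in[-1,1].$$
Then $\mathrm{Reg}_t=\sup_F\mathbb E_B\mathbb E_\tau\psi_{t,F}(B,\tau)$.

**The held-out average is small for every $S$.** The law of Algorithm 1 is invariant under relabeling its inputs. So for every $A\subset[M]$ of size $N$ and every $F$, Theorem 4.2 gives
$$\frac1N\sum_{i\in A}\psi_{t,F}(A\setminus\{i\},\tau_i)\le4\mathcal R_t(s).$$
Let $n=M-N+1$, so that $n\ge M/2\ge s$. If $B$ is uniform and $i$ is uniform outside $B$, then $A=B\cup\{i\}$ is uniform and $i$ is uniform in $A$. Hence, for every $S$ and $F$,
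$$\mathbb E_B\,\frac1n\sum_{i\notin B}\psi_{t,F}(B,\tau_i)\le4\mathcal R_t(s).$$
It follows that
$$\mathrm{Reg}_t\le4\mathcal R_t(s)+\mathbb E_BZ_t(B), \tag{3}$$
where
$$Z_t(B)=\sup_F\Big[\mathbb E_\tau\psi_{t,F}(B,\tau)-\frac1n\sum_{i\notin B}\psi_{t,F}(B,\tau_i)\Big].$$

**The held-out average is accurate.** Fix $B$ and condition on $(\tau_i)_{i\in B}$. The functions $\psi_{t,F}(B,\cdot)$ are now fixed, and the other $n$ trajectories are i.i.d. Apply symmetrization. The term $d_t$ does not depend on $F$, so its signed sum has mean zero. Moving $\mathbb E_\xi$ outside the supremum gives
$$\mathbb EZ_t(B)\le2\,\mathbb E\,\mathbb E_\xi\sup_F\frac1n\sum_{i\notin B}(-\sigma_i)\,\ell_F(e_t(B,\tau_i,\xi))\le2\mathcal R_t(n)\le2\mathcal R_t(s).$$

Let $Z(B)=\sum_t\alpha_tZ_t(B)$ and $R=\sum_t\alpha_t\mathcal R_t(s)$. Changing one held-out trajectory changes $Z(B)$ by at most $2/n$. Bounded differences, followed by removing the conditioning, gives
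$$\mathbb E_S\,e^{\lambda(Z(B)-2R)}\le e^{\lambda^2/(2n)}\qquad\text{for all }\lambda>0.$$
This holds for every $B$. By Jensen's inequality it also holds with $\mathbb E_BZ(B)$ in place of $Z(B)$. Chernoff's bound then shows that, with probability at least $1-\delta$,
$$\mathbb E_BZ(B)\le2R+\sqrt{2\ln(1/\delta)/n}\le2R+2\sqrt{\ln(1/\delta)/M}.$$
Combining this with (3) proves the theorem. ∎

### D. Proof of Corollary 4.4

Let $\Delta_t=\mathbb E\|\hat m_t-m_t\|^2$. If $u$ is a function of $S$, the coins and $h_t$, then
$$\mathbb E\,d(u,f_{t+1})=\mathbb E\|u-m_{t+1}\|^2+\mathbb E\,d(m_{t+1},f_{t+1}).$$
By Theorem 4.1, this applies both to $\hat m_{t+1}$ and to $F_t^*(\hat m_t,x_t)$. Therefore
$$\mathrm{Reg}_t\ge\Delta_{t+1}-\mathbb E\|F_t^*(\hat m_t,x_t)-F_t^*(m_t,x_t)\|^2\ge\Delta_{t+1}-\rho^2\Delta_t.$$
Unrolling gives $\Delta_{T+1}\le\rho^{2T}\Delta_1+\sum_t\rho^{2(T-t)}\mathrm{Reg}_t$. Apply Theorem 4.3 with $\alpha_t\propto\rho^{2(T-t)}$, and use $\sum_t\rho^{2(T-t)}\le1/(1-\rho^2)$. ∎

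### E. Proof of Theorem 4.5

Each step poses a high-dimensional estimation problem. Which problem a trajectory sees depends on its own past losses. A learner that does well at one step must shift the losses of many training trajectories away from the population value. From then on, those trajectories see problems unrelated to the one that the population sees. Notation introduced in this section is local to it.

#### E.1 The construction

Set
$$\mu=\max\{1,M/T\},\quad\kappa=324\mu,\quad\gamma=\frac1{24\sqrt\kappa},\quad\lambda=\frac1{12MT},\quad\eta_t=\lambda^t.$$
Choose an integer $J\ge1/\lambda$ such that $(1+2/\eta_T)^T\cdot3T/\sqrt J\le\gamma$. Dimensions $D_1,\dots,D_T$ are chosen in E.2. On $\mathbb R^{D_t}$ we use the normalized inner product $\langle u,u'\rangle=D_t^{-1}\sum_ju_ju'_j$.

**Grids.** For $g\in[J]$ and $b\in[-1,1]^{t-1}$, define the cell
$$C_{t,g}(b)=\big(\lfloor b_u/\eta_t+g/J\rfloor\big)_{u<t}.$$
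The cells have two properties.

- **(G1)** If $\|b-b'\|_\infty\ge\eta_t$, then $C_{t,g}(b)\ne C_{t,g}(b')$ for every $g$.
- **(G2)** The fraction of $g$ with $C_{t,g}(b)\ne C_{t,g}(b')$ is at most $\|b-b'\|_1/\eta_t+T/J$.

The first is immediate. For the second, coordinate $u$ of the cells differs for at most $J|b_u-b'_u|/\eta_t+1$ of the equally spaced offsets.

**Distributions.** An *action* at step $t$ is $a_t=(a_{t,g})_{g\in[J]}$ with $a_{t,g}\in\{\pm1\}^{D_t}$. A *node* at step $t$ is a tuple $v=(t,g,a_{<t},C)$, where $C$ is a possible value of $C_{t,g}$. The number of nodes at step $t$ is finite and does not depend on $D_t,\dots,D_T$. Each such node has a parameter $\theta_v\in[-1,1]^{D_t}$.

To sample from $\mathcal D_\theta$, draw for every node a sign vector $w_v$ with mean $\theta_v$, with all coordinates independent. For every action sequence, define recursively the nodes visited and the *scores*:
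$$v_{t,g}=(t,g,a_{<t},C_{t,g}(b_{<t})),\qquad b_t=\frac1J\sum_g\langle a_{t,g},w_{v_{t,g}}\rangle.$$
The observation $x_t$ consists of $t$ and a table that lists $w_{v_{t,g}}$ for every $g$ and every prefix $a_{<t}$. Observations are padded to a common length, and $x_{T+1}=0$.

**Hypotheses.** Take $k=1$, states in $\mathbb R^2$, and $\phi\equiv0$. Give each action prefix its own unit vector $\operatorname{code}(\cdot)\in\mathbb R^2$. The class $\mathcal F$ has one hypothesis $F_a$ for each action sequence $a$.

On input $(m,x)$, the hypothesis $F_a$ reads $t$ from $x$, and reads a prefix $\pi$ of length $t-1$ from the direction of $m$. It uses the empty prefix if $t=1$, and a default prefix if $m$ encodes none. It looks up the vectors $W_1,\dots,W_J$ listed under $\pi$, and returns
$$F_a(m,x)=\Big(\frac12-\frac1{4J}\sum_g\langle a_{t,g},W_g\rangle\Big)^{1/2}\operatorname{code}(\pi,a_t).$$

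A fixed sequence of hypotheses thus amounts to an action sequence $\hat a$, and its loss at step $t$ is $\frac12-\frac14b_t\in[\frac14,\frac34]$. The loss is affine in $a_t$. Maximizing over each coordinate of $a_t$ separately gives
$$\mathcal R_t(n)\le\frac1{4n}\mathbb E\Big|\sum_{i=1}^n\sigma_i\Big|\le\frac1{4\sqrt n}.$$

#### E.2 A prior and a good event

Draw all coordinates of all $\theta_v$ independently, with density proportional to $(1-y^2)^{\kappa/2-1}$ on $[-1,1]$. Such a variable $Y$ has $\mathbb EY^2=1/(\kappa+1)$ and $\mathbb EY^4=3/((\kappa+1)(\kappa+3))$. By Hölder's inequality,
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\frac1{2\sqrt\kappa}.$$

Let $w_v^i$ be the vectors drawn for training trajectory $i$, and let $A_v$ be the set of $i$ whose tables list node $v$. The nodes listed at step $t$ are distinct, and they are determined by the earlier observations without reference to $\theta$. So the likelihood of $S$ is
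$$\prod_v\prod_{i\in A_v}\prod_j\frac{1+w^i_{v,j}\theta_{v,j}}2.$$
Given $S$ and the learner's coins, the coordinates of $\theta$ are therefore independent. By Beta–Bernoulli conjugacy, their means are
$$\hat\theta_v=\frac1{|A_v|+\kappa}\sum_{i\in A_v}w_v^i. \tag{4}$$

Consider the following conditions at a node $v=(t,g,\cdot,\cdot)$.

- **(E1)** $\langle\operatorname{sign}\theta_v,\theta_v\rangle\ge1/(3\sqrt\kappa)$.
- **(E2)** $\langle w_v^i-\theta_v,\,w_v^{i'}-\theta_v\rangle\le1/M$ for all $i\ne i'$.
- **(E3)** $|\langle\hat a_{t,g},\hat\theta_v-\theta_v\rangle|\le\lambda/(M+\kappa)$.

Each inner product is an average of $D_t$ bounded terms. In (E1) the terms are independent with mean at least $1/(2\sqrt\kappa)$. In (E2) they are independent and centered given $\theta$. In (E3) they are independent and centered given $S$ and the coins.

By Hoeffding's inequality, each of these inequalities fails with probability at most $2e^{-\zeta D_t}$, where $\zeta>0$ depends only on $M$ and $T$. Choose $D_1,\dots,D_T$ in order, each so large that the union bound over the nodes at its step is at most $1/(10T)$. This choice does not depend on the learner.

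With probability at least $9/10$, conditions (E1)–(E3) hold at every node. Fix such an outcome.

#### E.3 Fresh trajectories follow a central route

Define the central nodes and scores recursively by
$$\bar v_{t,g}=(t,g,\hat a_{<t},C_{t,g}(\bar b_{<t})),\qquad\bar b_t(a_t)=\frac1J\sum_g\langle a_{t,g},\theta_{\bar v_{t,g}}\rangle,\qquad\bar b_t=\bar b_t(\hat a_t).$$
For a fresh trajectory, let $b_t(a_t)$ be its score when $a_t$ is played after $\hat a_{<t}$, and let $b_t=b_t(\hat a_t)$. Put
$$\Gamma_t=\frac2{\eta_T}\,\mathbb E\|b_{<t}-\bar b_{<t}\|_1+\frac{3T}{\sqrt J}.$$

Replacing each $w_{v_{t,g}}$ by $w_{\bar v_{t,g}}$ changes $b_t(a_t)$ by at most twice the fraction of $g$ with $v_{t,g}\ne\bar v_{t,g}$. The result is an average of $JD_t$ independent signs, with mean $\bar b_t(a_t)$ and standard deviation at most $J^{-1/2}$. So (G2) gives
$$\mathbb E|b_t(a_t)-\bar b_t(a_t)|\le\Gamma_t\qquad\text{for every }a_t.$$
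Taking $a_t=\hat a_t$ shows that $\Gamma_{t+1}\le(1+2/\eta_T)\Gamma_t$. Since $\Gamma_1=3T/\sqrt J$, the choice of $J$ gives $\Gamma_t\le\gamma$ for all $t\le T$.

Now compare $\hat a_t$ with the action $a_{t,g}=\operatorname{sign}\theta_{\bar v_{t,g}}$. By (E1),
$$4\,\mathrm{Reg}_t\ge\frac1{3\sqrt\kappa}-\bar b_t-2\gamma. \tag{5}$$

#### E.4 A high score drives training trajectories off the route

Let $b_t^i$ be the scores of training trajectory $i$ under $\hat a$. Set $K_1=[M]$ and
$$K_t=\{i:\|b^i_{<t}-\bar b_{<t}\|_\infty<\eta_t\},\qquad2\le t\le T+1.$$
These sets decrease, so the numbers $n_t=|K_t\setminus K_{t+1}|$ sum to at most $M$. By (G1), $A_{\bar v_{t,g}}\subseteq K_t$ for every $g$.

Fix $t$. For $v=\bar v_{t,g}$, put $\chi_{i,g}=\langle\hat a_{t,g},w_v^i-\theta_v\rangle$ if $i\in A_v$, and $\chi_{i,g}=0$ otherwise. Let $\chi_i=\frac1J\sum_g\chi_{i,g}$. By (4),
$$\sum_{i\in A_v}(w_v^i-\theta_v)=\kappa\theta_v+(|A_v|+\kappa)(\hat\theta_v-\theta_v).$$
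Take the inner product with $\hat a_{t,g}$, apply (E3), and average over $g$. This gives
$$\kappa\bar b_t\le\lambda+\sum_{i\in K_t}\chi_i. \tag{6}$$

*Trajectories that stay.* Let $i\in K_{t+1}$. By (G2), the fraction of $g$ with $i\notin A_{\bar v_{t,g}}$ is at most $T\lambda+T/J\le2T\lambda$. The averages that define $\chi_i$ and $b_t^i-\bar b_t$ agree at every other $g$, and differ by at most $2$ at each exceptional $g$. Hence
$$\chi_i\le\eta_{t+1}+4T\lambda\le5T\lambda.$$

*Trajectories that leave.* We have $\langle\hat a_{t,g},\hat a_{t,g}\rangle=1$ and $\langle w_v^i-\theta_v,w_v^i-\theta_v\rangle\le4$. For each $g$, Cauchy–Schwarz and (E2) therefore give
$$\sum_{i\in K_t\setminus K_{t+1}}\chi_{i,g}\le\sqrt{4n_t+n_t^2/M}\le\sqrt{5n_t}.$$

Substituting both bounds into (6) gives $\kappa\bar b_t\le\sqrt{5n_t}+6MT\lambda=\sqrt{5n_t}+\frac12$. By concavity of the square root,
$$\frac1T\sum_t\bar b_t\le\frac{\sqrt{5M/T}+1/2}\kappa\le\frac{3\sqrt\mu}\kappa=\frac1{6\sqrt\kappa}.$$
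Together with (5), this yields
$$\frac1T\sum_t\mathrm{Reg}_t\ge\frac1{4\sqrt\kappa}\Big(\frac13-\frac16-\frac1{12}\Big)=\frac1{864\sqrt\mu}.$$
This holds with probability at least $9/10$ when $\theta$ is drawn from the prior. Hence it holds with probability at least $9/10$ for some fixed $\theta$. ∎

#### E.5 The order $M^{-1/2}$ is necessary for every filter

Take the construction above for horizon one, in which the hypotheses ignore the state. Let $x_1,\dots,x_T$ be independent copies of its observation, with parameters drawn independently from the prior.

For any filter, $F_t$ is chosen before $x_t$ is seen. So $\mathrm{Reg}_t$ is the average, over $h_{t-1}$ and the coins, of the one-step excess error of $F_t$. The live past and the training data of the other steps are independent of the parameter and training data of step $t$, so they act only as extra coins. Excess errors are nonnegative here, and the proof above gives
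$$\mathbb E\,\mathrm{Reg}_t\ge\frac9{10}\cdot\frac1{864\sqrt M}\qquad\text{for every }t,$$
where the expectation is over the prior and $S$. Averaging over $t$ and fixing the parameters gives a distribution under which the expected average excess error is at least $1/(960\sqrt M)$. ∎
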